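# Error-free retrieval up to load 8/9 in a Hopfield network with slow anti-Hebbian plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the retrievable memory load can be raised in the plastic Hopfield network of Hara and Kabashima. We keep its update rules, make the plasticity strength negative, add a vanishingly small neuronal noise, and do not erase the synaptic trace between widely spaced cues. The parameters are constant in time and scale as large powers of the network size $N$. We prove that, after a polynomial transient, the network's own activity holds the total couplings near a zero-diagonal pseudo-inverse matrix at critical gain. For random patterns at any load $\alpha<8/9$, every pattern is then recalled without a single error, over a polynomially long window, from every cue within a Hamming distance proportional to $N$. The constant is sharp for this parameter family: for $8/9<\alpha<1$, even one flipped bit is left uncorrected. Error-free recall also holds for correlated patterns that are well conditioned and whose span is sufficiently delocalized.

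## I. Introduction

In the Hopfield model [1], retrieval is limited by crosstalk between the stored patterns. Replica theory places the capacity at $\alpha=P/N\simeq0.138$ if a small fraction of errors is tolerated [2]. If none is tolerated, only $P=O(N/\ln N)$ patterns can be stored [3].

One way to improve retrieval is to let the synapses evolve together with the neurons [4,5]. Ref. [6] added a decaying Hebbian trace to a graded Hopfield network. It found that the trace can capture transient retrieval but leaves the largest static capacity unchanged. Hara and Kabashima [7] analyzed the discrete-time model by dynamical mean-field theory (DMFT). They optimized the plasticity strength $k_A\ge0$ for random cues and overlap thresholds below one, starting each retrieval from an empty trace. The retrievable load first grows with $k_A$ and then falls, because a strong trace imprints the cue.

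A separate literature modifies the couplings before retrieval. The pseudo-inverse rule stores patterns exactly up to $\alpha=1$ [8,9]. Unlearning [10] weakens the attractors reached from random states, and it must be stopped before it destroys the memories. Plakhov and Semenov [11] proved convergence to the projector for a variant driven by the local fields of random inputs. Related spectral modifications are analyzed in Refs. [12–14]. Daydreaming [15] needs no stopping time and reaches $\alpha=1$ in simulations, using repeated presentations of the patterns and random restarts. Outside associative memory, Ref. [16] showed that anti-Hebbian plasticity can tune a linear network to marginal stability.

Here we show that the equations of Ref. [7] already contain a convergent form of unlearning. For large negative $k_A$, the trace weakens whatever the network is doing, while its decay restores the Hebbian couplings. We prove that this balance solves a convex problem, even though the neural dynamics is nonlinear and may pass through spin-glass states. We then find the exact critical load for error correction in the resulting network. To our knowledge, error-free retrieval at extensive load had not been established for this model.

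The result requires a trace that persists between cues, a tiny noise, and parameters that scale with $N$. It does not exceed the capacity of the offline pseudo-inverse rule. What is new is that one fixed local rule reaches load $8/9$ with no sleep phase, stopping time, or further access to the patterns.

Section II defines the model. Section III determines the long-time couplings, and Sec. IV treats retrieval. Section V discusses the scope of the results. The longer estimates are in the appendices.

## II. Model Setup

The network of Ref. [7], with an added noise term, is

$$x^{t+1}=x^t+\gamma\left[-x^t+(J+A^t)\phi(x^t)\right]+\zeta^t/c, \tag{1}$$

$$A^{t+1}=\Big(1-\frac{\gamma}{\tau_A}\Big)A^t+\frac{\gamma k_A}{\tau_AN}\,\mathrm{off}\left[\phi(x^t)\phi(x^t)^\top\right],\qquad A^0=0. \tag{2}$$

Here $\phi(x)=\tanh(cx)$, "off" deletes the diagonal, and the readout is $\mathrm{sign}(x^t)$. The $\zeta_i^t$ are independent and uniform on $[-\nu,\nu]$. The patterns $\xi^\mu\in\{\pm1\}^N$ are the columns of an $N\times P$ matrix $\Xi$, and

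$$J=g\,\mathrm{off}(H),\qquad H=\Xi\Xi^\top/N.$$

We write $\Pi$ for the orthogonal projector onto the span of the patterns, and $\Pi^\perp=I-\Pi$.

Cues $\sigma^j\in\{\pm1\}^N$ arrive at steps $0=t_0<t_1<\cdots$. At step $t_j$ the state $x$ is overwritten by $\sigma^j$, while $A$ is left alone. The cues and their times may depend on the patterns in any way, but not on the noise. In particular, earlier cues need not carry any information about the patterns.

Set $X=cx$, $u=\tanh X$, $W=c(J+A)$, $\epsilon=\gamma/\tau_A$ and $K=-ck_A/N$. Then

$$X^{t+1}=X^t+\gamma(W^tu^t-X^t)+\zeta^t,\qquad W^{t+1}=W^t+\epsilon\left[W^0-W^t-K\,\mathrm{off}(u^tu^{t\top})\right]. \tag{3}$$

The time scales are fixed by one large integer $R$:

$$K=R^{40},\quad \gamma=R^{-50},\quad \tau_A=R^{60},\quad e^{-R}\le\nu\le R^{-100},\quad \gamma(t_{j+1}-t_j)\ge R^{50}. \tag{4}$$

The exponents are not optimized. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\langle\cdot,\cdot\rangle$ the Frobenius product. Powers of vectors are taken entrywise.

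## III. Analysis of the Synaptic Dynamics

We first identify the long-time couplings for an arbitrary $J$ and explain the mechanism. We then specialize to the Hebbian matrix. Details are deferred to Appendices A and B.

### A. The Long-Time Couplings

Let $\mathcal W$ be the convex set of symmetric zero-diagonal matrices with $W\preceq I$. Let $W^*$ be the point of $\mathcal W$ closest to $W^0=cJ$ in Frobenius norm. Equivalently, $I-W^*$ is the nearest correlation matrix [17] to $I-W^0$. It satisfies

$$\langle W-W^*,\,W^0-W^*\rangle\le0\qquad\text{for all }W\in\mathcal W. \tag{5}$$

**Theorem 1.** *There is an absolute constant $R_0$ with the following property. Let $J$ be any symmetric zero-diagonal matrix, let $R\ge\max(R_0,N,c,4c\|J\|_F)$, and assume (4). Then, for every $t$ with $\gamma t\ge R^{61}$,*

$$\Pr\left(\|W^t-W^*\|_F>1/R\right)\le e^{-R}.$$

### B. Why the Neural Trajectory Need Not Be Known

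Let $\Phi(X)=\sum_i\ln\cosh X_i$. For $\bar W\in\mathcal W$, define

$$V^t=\|W^t-\bar W\|_F^2+\frac{2K}{\tau_A}\Phi(X^t). \tag{6}$$

This is a distance function of the kind used for primal–dual gradient methods [18]. The synaptic update contributes $-2\epsilon K\,u^\top(W-\bar W)u$ to its increment, and the neural update contributes $2\epsilon K(u^\top Wu-u\cdot X)$. The unknown term $u^\top Wu$ cancels. What remains is nonpositive, because

$$u\cdot X\ge|u|^2+\tfrac13\|u\|_4^4\ge u^\top\bar Wu+\tfrac13\|u\|_4^4. \tag{7}$$

Thus activity lowers $V$ whether the network is in a memory, a spurious state or a transient. The noise serves only to prevent the network from resting at an unstable origin.

### C. Hebbian Couplings

We call a set of $P\le N$ patterns *regular with constant $\bar d$* if the following two conditions hold.

- The nonzero eigenvalues of $H$ are at least $1/N$.
- There is a diagonal matrix $D$ with $\frac12\le D_{ii}\le\bar d$ such that $C=\Pi^\perp D\,\Pi^\perp$ has unit diagonal.

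This form of $C$ comes from work on ellipsoid fitting [19]. The matrix $I-C$ lies in $\mathcal W$ and fixes every pattern, so it produces no crosstalk.

**Lemma 1.** *For regular patterns and $G=gc\ge2\bar dN$, we have $\|W^*-(I-C)\|_F^2\le2\bar d^2N^2/G$.*

*Proof.* Put $Z=GH+C-D$. Since $CH=0$ and $\langle C,D\rangle=\|C\|_F^2$, we have $\langle C,Z\rangle=0$. For any vector $v$,

$$v^\top Zv\ge(G/N-\bar d)|\Pi v|^2-2\bar d\,|\Pi v|\,|\Pi^\perp v|\ge-\frac{2\bar d^2N}{G}|v|^2.$$

Let $C^*=I-W^*$ and $E=C^*-C$. The matrix $E$ has zero diagonal, and $W^0-W^*$ agrees with $Z+E$ off the diagonal. Equation (5) with $W=I-C$ therefore gives

$$\|E\|_F^2\le-\langle E,Z\rangle=-\langle C^*,Z\rangle.$$

The claim follows because $C^*\succeq0$ and $\mathrm{Tr}\,C^*=N$. ∎

**Lemma 2.** *Let the pattern entries be independent and uniform, with $P/N\to\alpha\in(0,1)$. There are constants $a_1,a_2>0$, depending on $\alpha$, such that the following holds with probability tending to one. The patterns are regular, with $\max_i|D_{ii}-(1-\alpha)^{-1}|=o(1)$. Moreover, every principal submatrix of $\Pi$ with $1\le|S|\le a_1N$ satisfies*

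$$\Big\|\Pi_{SS}-\frac PNI\Big\|\le a_2\sqrt{\frac{|S|}{N}\ln\frac{eN}{|S|}}. \tag{8}$$

For random patterns and large $G$, the couplings therefore stay near $(\Pi-\alpha I)/(1-\alpha)$. This is the matrix of Ref. [9], scaled to critical gain.

## IV. Retrieval Results

Throughout this section we fix an integer $p\ge1$ and use (4) with

$$c=N^{-3p},\qquad g=N^{23p},\qquad R=N^{22p}. \tag{9}$$

Since $c\|J\|_F\le gcN$, Theorem 1 applies for large $N$. A cue is *late* if $\gamma t_j\ge R^{61}$. We measure the time after it by

$$s=\gamma c^2(t-t_j)/3,$$

and call the interval $0\le s\le N^p$ its *trial*.

**Theorem 2.** *Let the patterns be as in Lemma 2, and assume (4) and (9). With probability tending to one over the patterns, the following holds for every cue sequence and each late cue $\sigma$, with probability at least $1-e^{-R}$ over the noise.*

*(i) Suppose $\alpha<8/9$ and $p>p_0$. If $\sigma$ differs from a stored pattern $\xi$ in at most $rN$ positions, then $\mathrm{sign}(x^t)=\xi$ whenever $N^{p_0}\le s\le N^p$. The constants $r>0$ and $p_0$ depend only on $\alpha$.*

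*(ii) Suppose $8/9<\alpha<1$. If $\sigma$ differs from a stored pattern $\xi$ only at position $i$, then $\mathrm{sign}(x_i^t)=-\xi_i$ throughout the trial.*

### A. Reduction to an Effective Flow

At critical gain, the component of the cue outside the span decays quickly. The remaining component moves slowly under the cubic term of $\tanh$. Let $y(s)$ solve

$$\frac{dy}{ds}=-\Pi y^3,\qquad y(0)=\Pi\sigma. \tag{10}$$

**Lemma 3.** *Let the patterns be regular with a fixed constant, let $N$ be large, and suppose $\|W^{t_j}-W^*\|_F\le1/R$. Then, throughout the trial of $\sigma=\sigma^j$,*

$$\left|x^t-y(s)-(I-\gamma C)^{t-t_j}\Pi^\perp\sigma\right|\le N^{-p}. \tag{11}$$

The proof is in Appendix C. The last term inside the norm has length at most $\sqrt N e^{-3s/(2c^2)}$.

To study (10), change the signs of coordinates so that the target is $\xi=\mathbf 1$. This preserves $\Pi_{ii}$, $|\Pi_{ij}|$ and $\|\Pi_{SS}\|$. For a fixed $m\in(0,1]$, write

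$$y=a(s)(\mathbf 1+\delta),\qquad a(s)=\frac{m}{\sqrt{1+2m^2s}},\qquad \theta=\tfrac12\ln(1+2m^2s).$$

Then $\delta$ lies in the span, $\delta(0)=\Pi\sigma/m-\mathbf 1$, and

$$\frac{d\delta}{d\theta}=-\Pi\,(2\delta+3\delta^2+\delta^3). \tag{12}$$

### B. The Basin of Attraction

**Lemma 4.** *In the setting of Lemma 3, suppose $\|\Pi_{SS}\|\le\kappa<8/9$ for all $|S|\le n_0$, with $\kappa$ fixed. Put $b=1-9\kappa/8$. If*

$$|\Pi\sigma-m\xi|\le mb\sqrt{n_0}/3,$$

*then $\mathrm{sign}(x^t)=\xi$ whenever $N^{2/b}\le s\le N^p$. In particular, this holds for every cue with at most $b^2n_0/36$ errors.*

*Proof.* Equation (12) gives

$$\frac12\frac{d|\delta|^2}{d\theta}=-\sum_i\delta_i^2\,(1+\delta_i)(2+\delta_i).$$

Suppose $|\delta|\le b\sqrt{n_0}/3$. Then $S=\{i:|\delta_i|>b/3\}$ has at most $n_0$ elements. The factor $(1+\delta_i)(2+\delta_i)$ is at least $2-b$ outside $S$ and at least $-1/4$ everywhere. Since $\delta=\Pi\delta$, we also have $|\delta_S|^2\le\kappa|\delta|^2$. The sum is therefore at least

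$$(2-b-9\kappa/4)\,|\delta|^2=b\,|\delta|^2.$$

Hence $\delta$ stays in this ball, and $|\delta|\le\sqrt N(1+2m^2s)^{-b/2}$.

For $s\ge N^{2/b}$ this bound is $o(1)$, so every $y_i$ is at least $a(s)/2$. During the trial, $a(s)$ is at least a constant times $N^{-p/2}$, which dominates both corrections in (11). For the last statement, take $m=1$ and use $|\Pi\sigma-\xi|\le|\sigma-\xi|$. ∎

*Proof of Theorem 2(i).* Fix $\kappa\in(\alpha,8/9)$. By (8), the hypothesis on $\Pi$ holds with $n_0$ proportional to $N$. Apply Theorem 1 at step $t_j$, and then Lemma 4 with $p_0=2/b$. ∎

### C. The Critical Load

A single error evolves almost autonomously, according to $d\delta_i/d\theta\simeq-\delta_i(2+3\alpha\delta_i+\alpha\delta_i^2)$. The quadratic factor acquires real roots at $\alpha=8/9$. We now make this observation rigorous.

*Proof of Theorem 2(ii).* Take $m=1$ and $v=\Pi e_i/\Pi_{ii}$. Let $\omega$ be the $\ell_4$ norm of $v$ with its $i$th entry removed. It is positive because $\Pi_{ii}<1$. It is $o(1)$ uniformly in $i$, by (8) with $|S|\le2$ and $|v|^2=1/\Pi_{ii}$.

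Write $\delta=\delta_iv+w$. The vector $w$ lies in the span and has $w_i=0$, so $w\perp v$. Initially $\delta_i=-2\Pi_{ii}$ and $w=0$. The trajectory thus starts inside the region

$$-3\le\delta_i\le-\tfrac32,\qquad |w|\le\omega. \tag{13}$$

Let $\psi$ be $3\delta^2+\delta^3$ with its $i$th entry set to zero. In the region (13), the other entries of $\delta$ have $\ell_4$ norm at most $4\omega\le1$, so $|\psi|\le64\omega^2$. Equation (12) reads

$$\frac{d\delta}{d\theta}=-2\delta-\Pi_{ii}(3\delta_i^2+\delta_i^3)\,v-\Pi\psi.$$

For large $N$, the flow points inward on each part of the boundary:

- At $|w|=\omega$, we have $\frac12\,d|w|^2/d\theta\le-2\omega^2+64\omega^3<0$.
- At $\delta_i=-3$, we have $d\delta_i/d\theta=6+o(1)>0$.
- At $\delta_i=-3/2$, we have $d\delta_i/d\theta=3-27\alpha/8+o(1)<0$.

Hence $y_i\le-a(s)/2$ for all $s$. The $i$th entry of $(I-\gamma C)^n\Pi^\perp\sigma$ equals $-2e_i^\top(I-\gamma C)^n\Pi^\perp e_i$, which is nonpositive. Theorem 1 and (11) now give $x_i^t\le-a(s)/2+N^{-p}<0$. ∎

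### D. Noisy Cues and Correlated Patterns

We next consider the random cues of Ref. [7], in which each bit is flipped independently with probability $(1-M^0)/2$.

**Corollary 1.** *There is an absolute constant $\alpha_1>0$ with the following property. Fix $M^0\in(0,1]$, $0<\alpha\le\alpha_1(M^0)^2$ and $p>5$. For random patterns and a late random cue of overlap $M^0$, with probability tending to one, the readout equals the target whenever $N^5\le s\le N^p$.*

*Proof.* For $\alpha<1/4$, add random patterns up to load $1/4$. This only increases the projector. By (8), we may therefore take $\kappa=1/2$ and $n_0=\lfloor a_3N\rfloor$, with $a_3$ absolute. Then $2/b=32/7<5$.

Given the patterns, $\sigma-M^0\xi$ has independent, bounded, centered entries of variance at most one. Thus $|\Pi\sigma-M^0\xi|^2$ has mean at most $P$ and variance $O(N)$, so it is at most $2\alpha N$ with probability tending to one. Apply Theorem 1 and Lemma 4 with $m=M^0$. ∎

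The next statement needs no randomness in the patterns.

**Corollary 2.** *Let $p>3$ and let $N$ be large. Take any $P\le N$ patterns such that the nonzero eigenvalues of $H$ are at least $1/N$, and $\|\Pi_{SS}\|\le1/5$ for all $|S|\le n_0$, where $n_0\ge1$. Then each late cue with at most $n_0/60$ errors is corrected exactly for $N^3\le s\le N^p$, with probability at least $1-e^{-R}$.*

*Proof.* Let $\Gamma_{ij}=(\Pi^\perp_{ij})^2$. The diagonal of $\Pi^\perp\mathrm{diag}(d)\Pi^\perp$ is $\Gamma d$, and $(\Gamma\mathbf 1)_i=1-\Pi_{ii}$. The matrix $\Gamma$ is diagonally dominant with margin $(1-\Pi_{ii})(1-2\Pi_{ii})\ge12/25$. Hence $\Gamma d=\mathbf 1$ has a solution with $\|d-\mathbf 1\|_\infty\le5/12$, and the patterns are regular. Apply Theorem 1 and Lemma 4 with $b=31/40$. ∎

## V. Summary and Discussion

We have shown that the update rules of Ref. [7] can support error-free recall of every random pattern, from worst-case cues, at any load below $8/9$. With $k_A>0$ and an empty initial trace, plasticity protects the current state against crosstalk. With $k_A<0$ and a persistent trace, it removes the crosstalk. The threshold $8/9$ arises because the couplings settle at critical gain, where error correction is performed by the cubic term of the activation function.

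This regime lies outside the DMFT of Ref. [7]. Equation (2) implies $\|A^t\|_F\le|k_A|$, whereas $\|J\|_F$ is of order $g\sqrt N$. A trace can therefore change $J$ by a finite fraction of its norm only if $|k_A|/g$ grows at least like $\sqrt N$.

The construction has several limitations. The exponents in (4) and (9) are far too large for simulation, and the synapses are much slower than the neurons. Recall is guaranteed over a polynomial window, and we do not claim that it lasts forever. We claim nothing about cues that arrive before the trace has built up. Finally, $8/9$ is sharp for the family (4) and (9), and is not proved to be an upper bound over all parameter choices.

Natural next questions are whether a larger cue amplitude $c$ raises the threshold, and whether the mechanism survives with $|k_A|$ and $\tau_A$ nearly linear in $N$.

## Appendix A: Convergence of the Couplings

We prove Theorem 1, taking $R$ larger than an absolute constant. Note that $\epsilon=R^{-110}$. Since $0\in\mathcal W$, we have $\|W^0-W^*\|_F\le\|W^0\|_F\le R/4$.

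**The potential inequality.** Suppose that $\|W^n\|_F\le R$ for all $n\le t$. Then (3) gives $|X^n|\le2R^2$ and $0\le\Phi(X^n)\le R^3$ for $n\le t+1$. The increment $\Delta$ of $X^t$, before any overwriting by a cue, and the increment of $W^t$ satisfy

$$|\Delta|\le4\gamma R^2,\qquad \|W^{t+1}-W^t\|_F\le2\epsilon KR=2R^{-69}. \tag{A1}$$

Put $E=W^t-\bar W$ and $u=u^t$. Since $\nabla\Phi=u$, $\nabla^2\Phi\preceq I$ and $\nu\le\gamma^2$, Eq. (7) gives

$$\Phi(X^t+\Delta)\le\Phi(X^t)+\gamma\left[u^\top Eu-\tfrac13\|u\|_4^4\right]+9\gamma^2R^4.$$

Since $E$ has zero diagonal,

$$\|W^{t+1}-\bar W\|_F^2\le(1-2\epsilon)\|E\|_F^2+2\epsilon\left[\langle E,W^0-\bar W\rangle-Ku^\top Eu\right]+4\epsilon^2K^2R^2.$$

The second term of (6) is at most $2R^{-17}$. Adding the two inequalities with the weights in (6), we obtain

$$V^{t+1}\le qV^t+2\epsilon\,(F^t+10R^{-6})+2R^{-17}\,\mathbb 1[\text{cue at }t+1],$$

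where

$$q=1-2\epsilon,\qquad F^t=\langle W^t-\bar W,W^0-\bar W\rangle-\tfrac K3\|u^t\|_4^4.$$

Cues are at least $R^{100}$ steps apart, so $\sum_{t_j\le t}q^{t-t_j}\le R^{10}$. Iterating, we find that if $\|W^n\|_F\le R$ for all $n<t$, then

$$V^t\le q^tV^0+R^{-5}+2\epsilon\sum_{n<t}q^{t-1-n}F^n. \tag{A2}$$

First take $\bar W=0$. Then $F^n\le R^2/4$ and $V^0\le R^2/16+1$, so (A2) gives $\|W^t\|_F\le R$. By induction, all the bounds above hold at all times and for every noise realization.

From now on take $\bar W=W^*$. Let $\lambda=\max(0,\lambda_{\max}(W^n)-1)$. Applying (5) to $W^n/(1+\lambda)\in\mathcal W$ gives

$$F^n\le R^2\min(\lambda,1)-\tfrac K3\|u^n\|_4^4. \tag{A3}$$

**Escape from the origin.** Consider a block of $L=R^{57}$ steps beginning at step $t'$. Call it *unstable* if it contains no cue and $\lambda_{\max}(W^{t'})\ge1+R^{-5}$. Call it *silent* if $\|X\|_\infty<R^{-5}$ at all its steps. We claim that, given the past, an unstable block is silent with probability at most $e^{-R^2/4}$. We use the coupling argument of Jin et al. [20].

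Let $v$ be a unit top eigenvector of $W^{t'}$. Fix all noise after step $t'$. Suppose that two values of $\zeta^{t'}$ differing by $zv$ both produce silent blocks. Mark the second run with a tilde, and let $d^k$ be the difference of the two states at step $n=t'+1+k$. Then $d^0=zv$ and

$$d^{k+1}=Md^k+\gamma e^k,\qquad M=(1-\gamma)I+\gamma W^{t'},$$

$$e^k=(W^n-W^{t'})(u^n-\tilde u^n)+W^{t'}(u^n-\tilde u^n-d^k)+(W^n-\tilde W^n)\tilde u^n.$$

We bound the three terms separately.

- The first is at most $2R^{-12}|d^k|$, by (A1).
- The second is at most $R^{-9}|d^k|$, since $|1-\tanh'|\le R^{-10}$ on $[-R^{-5},R^{-5}]$.
- The third is at most $2\epsilon KLN\max_{i\le k}|d^i|\le2R^{-12}\max_{i\le k}|d^i|$, by (3).

Thus $|e^k|\le2R^{-9}\max_{i\le k}|d^i|$.

The matrix $M$ is positive semidefinite, and $Mv=\mu v$ with $\mu=\|M\|\ge1+R^{-55}$. Since $\gamma L=R^7$, induction on $k$ gives

$$|d^k-\mu^kzv|\le3R^{-2}\mu^k|z|\le\tfrac12\mu^k|z|.$$

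At $k=L-2$ we have $|d^k|\le1$ and $\mu^k\ge e^{R^2/2}$. Hence $|z|\le2e^{-R^2/2}$.

The silent values of $\zeta^{t'}$ therefore meet each line parallel to $v$ in a set of at most this diameter. The projection of $[-\nu,\nu]^N$ along $v$ has volume $\|v\|_1(2\nu)^{N-1}$. The probability of silence is thus at most $\sqrt N e^{-R^2/2}/\nu\le e^{-R^2/4}$, as claimed.

**Summation over blocks.** Let $t\ge R^{111}$, and divide the last $R^{111}$ steps before $t$ into $R^{54}$ blocks. With probability at least $1-e^{-R}$, none is both unstable and silent. The weights in (A2) vary by less than a factor of two within a block. On this event, the contributions to (A2) are as follows.

- In an unstable block, (A1) shows that $\|X\|_\infty\ge R^{-5}/2$ for at least $R^{43}/8$ steps. Hence $\frac K3\sum\|u\|_4^4\ge R^{63}/6144\ge2LR^2$. By (A3), the block contributes at most zero.
- Blocks containing a cue have total weight at most $4\epsilon LR^{10}$. They contribute at most $4R^{-41}$.
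- In all other blocks, $\lambda\le2R^{-5}$ by (A1). They contribute at most $2R^{-3}$.
- Earlier steps and the term $q^tV^0$ contribute at most $2R^2e^{-2R}$.

Therefore $\|W^t-W^*\|_F^2\le V^t\le R^{-2}$. ∎

## Appendix B: The Projector of Random Patterns

We prove Lemma 2 using two known results.

- For fixed $\eta>0$, an $n\times P$ matrix of independent uniform signs with $P\le(1-\eta)n$ has smallest singular value at least a constant times $\sqrt n$, except with probability exponentially small in $n$ [21].
- The Hanson–Wright inequality [22] states that if $w$ has independent, centered, uniformly sub-Gaussian entries of variance one, then for some constant $a>0$,
$$\Pr\left(|w^\top Mw-\mathrm{Tr}M|>z\right)\le2\exp\left[-a\min\left(z^2/\|M\|_F^2,\ z/\|M\|\right)\right].$$

Write $\alpha_N=P/N$ and $\Delta_N=\sqrt{\ln N/N}$. Implicit constants depend on $\alpha$. The eigenvalue condition on $H$ follows from the first result.

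**Principal submatrices.** Let $\Xi_S$ consist of the rows indexed by $S$, and put

$$\Omega_S=(\Xi_{S^c}^\top\Xi_{S^c})^{-1},\qquad B=\Xi_S\Omega_S\Xi_S^\top.$$

The Woodbury identity gives $\Pi_{SS}=I-(I+B)^{-1}$. Let $\mathcal E_S$ be the event that $\|\Omega_S\|\le a_4/N$. For suitable $a_4$ and small $a_1$, a union bound shows that all $\mathcal E_S$ with $|S|\le a_1N$ hold, except with exponentially small probability.

Fix $|S|=k$, and condition on rows $\Xi_{S^c}$ satisfying $\mathcal E_S$. For a unit vector $v$ and $z\le1$, apply Hanson–Wright to $\Xi_S^\top v$:

$$\Pr\left(|v^\top Bv-\mathrm{Tr}\,\Omega_S|>z\right)\le2e^{-a_5Nz^2}.$$

Let $z$ be a large constant times $\sqrt{(k/N)\ln(eN/k)}$, decreasing $a_1$ so that $z\le1$. Take a union bound over a $1/4$-net of $9^k$ vectors and over all $S$. We obtain an event $\mathcal G$, of probability $1-O(N^{-10})$, on which every $\mathcal E_S$ holds and $\|B-(\mathrm{Tr}\,\Omega_S)I\|\le2z$.

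The matrix $\Omega_S-\Omega_\emptyset$ has rank at most $k$ and norm $O(1/N)$, so its trace is $O(k/N)$. Thus (8) holds with $P/N$ replaced by $\mathrm{Tr}\,\Omega_\emptyset/(1+\mathrm{Tr}\,\Omega_\emptyset)$. Averaging the case $k=1$ over sites and using $\mathrm{Tr}\,\Pi=P$ shows that this number is $\alpha_N+O(\Delta_N)$. This proves (8).

**Invertibility of $\Gamma$.** Recall that $\Gamma_{ij}=(\Pi^\perp_{ij})^2$. Put $h=(1-\alpha_N)^4\,\mathrm{Tr}\,\Omega_\emptyset^2$, which is $O(1/N)$ on $\mathcal G$. Let $T$ have zero diagonal and entries $T_{ij}=\Pi_{ij}^2-h$ elsewhere. We show that $\mathbb E[\mathbb 1_{\mathcal G}\,\mathrm{Tr}\,T^4]\to0$.

On $\mathcal G$ we have $T_{ij}=O(\Delta_N^2)$. Terms with a repeated index therefore contribute $O(N^3\Delta_N^8)=o(1)$.

For distinct indices, take $S=\{1,2,3,4\}$, and write $\Omega=\Omega_S$ and $h_S=\mathrm{Tr}\,\Omega^2$. On $\mathcal G$, expanding $(I+B)^{-1}$ gives, for $i\ne j$,

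$$\Pi_{ij}=(1-\alpha_N)^2B_{ij}+O(\Delta_N^2).$$

Also $h_S=\mathrm{Tr}\,\Omega_\emptyset^2+O(N^{-2})$. Consequently,

$$T_{12}T_{23}T_{34}T_{41}=(1-\alpha_N)^{16}\,Y+O(\Delta_N^9),\qquad Y=\prod_{ij\in\{12,23,34,41\}}(B_{ij}^2-h_S).$$

Since $Y=O(1)$ on $\mathcal E_S$, replacing $\mathbb 1_{\mathcal G}$ by $\mathbb 1_{\mathcal E_S}$ changes the expectation of $Y$ by $O(N^{-10})$.

Condition on $\Omega$, and let $v$ and $w$ be the images under $\Omega$ of rows 1 and 3. Averaging $Y$ over rows 2 and 4 gives $\chi^2$, where

$$\chi=(|v|^2-h_S)(|w|^2-h_S)+2(v\cdot w)^2-2\sum_kv_k^2w_k^2.$$

The vectors $v$ and $w$ are independent, and

$$\mathbb E(|v|^2-h_S)^2\le2\,\mathrm{Tr}\,\Omega^4,\qquad \mathbb E(v\cdot w)^4\le9(\mathrm{Tr}\,\Omega^4)^2,\qquad \mathbb Ev_k^4\le3\|\Omega\|^4.$$

As $\mathrm{Tr}\,\Omega^4=O(N^{-3})$, these give $\mathbb E\chi^2=O(N^{-6})$. The distinct-index terms thus total $O(N^{-2}+N^4\Delta_N^9)=o(1)$.

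By Markov's inequality, $\|T\|\to0$ in probability. Therefore

$$\Gamma=\mathrm{diag}\left[(1-\Pi_{ii})^2\right]+T+h(\mathbf 1\mathbf 1^\top-I)\succeq\left[(1-\alpha)^2-o(1)\right]I.$$

**The diagonal matrix.** Write the solution of $\Gamma d=\mathbf 1$ as $d=\mathbf 1/(1-\alpha_N)+d'$. Since $(\Gamma\mathbf 1)_i=1-\Pi_{ii}$, all entries of $\Gamma d'$ are $O(\Delta_N)$. Hence $|d'|=O(\sqrt N\Delta_N)$. The $i$th equation then gives

$$\Gamma_{ii}|d_i'|\le O(\Delta_N)+O(\sqrt N\Delta_N^2)\,|d'|=O(N\Delta_N^3)=o(1).$$

Taking $D=\mathrm{diag}(d)$ completes the proof. ∎

## Appendix C: Derivation of the Effective Flow

We prove Lemma 3. A trial lasts at most $3N^{7p}/\gamma\le R^{51}$ steps, so no further cue arrives during it. By (A1) and Lemma 1, $\|W^t-(I-C)\|=O(N^{1-10p})$ throughout.

We work up to the first step at which $|x^t|>2\sqrt N$. With $f(x)=x-\tanh(cx)/c$, Eq. (1) becomes

$$x^{t+1}=x^t+\gamma\left[-Cx^t-(I-C)f(x^t)+e^t\right].$$

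Here $e^t$ collects the coupling error and the noise, and

$$|e^t|=O(N^{3/2-10p}),\qquad |f(x^t)|=O(c^2N^{3/2}).$$

Write $x_\parallel=\Pi x$ and $x_\perp=\Pi^\perp x$. On the complement of the span, $C$ has spectrum in $[\frac12,\bar d]$. Summing a geometric series gives

$$x_\perp^t=(I-\gamma C)^{t-t_j}\Pi^\perp\sigma+O(c^2N^{3/2}), \tag{C1}$$

where errors are measured in Euclidean norm.

For the parallel component, use $\Pi C=0$ together with the scalar bounds $|f'(x)|\le c^2x^2$ and $|f(x)-c^2x^3/3|\le c^4|x|^5$. With $h=\gamma c^2/3$, they give

$$x_\parallel^{t+1}=x_\parallel^t-h\,\Pi(x_\parallel^t)^3+\gamma\,O\!\left(c^2N|x_\perp^t|+c^4N^{5/2}+N^{3/2-10p}\right).$$

The solution of (10) has nonincreasing norm. Sampled at intervals $h$, it obeys the same recursion with local error $O(h^2N^{5/2})$. The map $y\mapsto y-h\Pi y^3$ is nonexpansive on the ball of radius $2\sqrt N$ in the span, because its Jacobian there is symmetric with spectrum in $[0,1]$. Local errors therefore at most add. Using (C1),

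$$|x_\parallel^t-y(s)|=O\!\left(c^2N^{3/2}+N^{7p}\left[c^4N^{5/2}+N^{3/2-10p}\right]\right)=O(N^{3/2-3p}).$$

This error and the one in (C1) are both $o(N^{-p})$. They also imply $|x^t|\le\sqrt N+o(1)$, so the bound $2\sqrt N$ is never exceeded. ∎
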